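# A Complete Characterisation of Activation Functions with Invariant Distributions in Width One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macdonald and Wäldchen proved that a locally Lipschitz family of probability distributions that is invariant under ReLU layers consists of finitely supported measures, unless the layers have width one. We determine how far this exception reaches.

For a locally Lipschitz activation function, an invariant family with an infinitely supported member exists in width one if and only if the activation is a Möbius map on an interval and constant on either side of it. The same holds in every width for diagonal weights. Hence tanh, GELU and leaky ReLU admit no such family even for a single neuron, whereas $x_+/(1+x_+)$ does. For a non-constant activation, the least number of parameters needed to propagate a uniform distribution exactly is always $2$, $4$, $5$ or $\infty$.

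Finally, we construct a merely continuous activation for which the impossibility result fails in every width.

## 1 Introduction

Many methods of uncertainty quantification push a probability distribution through a neural network one layer at a time. This can be done exactly if a finite-dimensional family of distributions is mapped into itself by every layer. Otherwise one has to project after each layer, as in Assumed Density Filtering (ADF) [3, 5].

Macdonald and Wäldchen [13] showed that a ReLU-invariant family must have one of three defects: the width is one, all supports are finite, or the parametrisation is not locally Lipschitz. Their proof bends a measure along a polygonal arc, which needs a second neuron. In width one they construct an invariant family with six parameters. They leave activations such as tanh and the logistic function open.

This raises the question whether the exception is a feature of width one or of the ReLU. If tanh shared it, the law of a chain of tanh neurons could be propagated exactly through any depth.

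### 1.1 Contribution

We answer the question for all locally Lipschitz activations, without assuming smoothness or monotonicity. The exception occurs exactly for *clipped Möbius maps*. For all other activations the lower bound of [13] holds in the smallest possible setting, a single neuron per layer, and therefore in every width. For the exceptional activations we find the optimal number of parameters. We also show that the Lipschitz assumption on the activation cannot be weakened to continuity.

### 1.2 Earlier Work

**Cauchy laws.** Knight [8] characterised the Cauchy family by its invariance under Möbius maps; see [1] for a recent variant. Letac [10] found all measurable functions that preserve this family. They include $\tan x$ and $x-1/x$. So compositions can form an infinite-dimensional set of *functions* while the resulting *laws* stay in a two-parameter family. A proof of our theorem must therefore do more than count functions.

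**Narrow networks.** Width-one ReLU networks have functional dimension at most four [4, Theorem 9.1]. Approximating the identity with one neuron is a device of Kidger and Lyons [7]. Approximations of the ReLU, or of a step function, under additional assumptions on the activation appear in [14, 15]. We need and prove a width-one version for every non-affine locally Lipschitz activation.

**Control theory.** We borrow two ideas from the control-theoretic study of residual networks [2, 12]: treating compositions of near-identity maps as flows, and deriving a functional equation from a failure of controllability. That Möbius maps should be exceptional is suggested by Lie's classification of finite-dimensional transformation groups of the line [11]. That classification does not apply here, since our maps are neither smooth nor invertible.

### 1.3 Outline of the Paper

Section 2 states the results. Section 3 reduces the main theorem to four lemmas, which are proved in Sections 4–6 and Appendix A. Section 7 contains the constructions, and Section 8 a short discussion.

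## 2 Characterisation of Activations with Invariant Families

### 2.1 Preliminaries

Let $\mathcal D(\mathbb R^d)$ be the space of Borel probability measures on $\mathbb R^d$ with the Prokhorov metric $d_P$. We write $\varrho(x)=\max\{0,x\}$. The activation $\sigma\colon\mathbb R\to\mathbb R$ is locally Lipschitz unless stated otherwise.

**Definition 2.1 (Invariant Family).** An *$n$-parameter family* is a map $p\colon\Omega\to\mathcal D(\mathbb R^d)$ with $\Omega\subseteq\mathbb R^n$. It is *regular* if it is locally Lipschitz. It is *diagonally invariant* if $p(\Omega)$ is closed under push-forward by all layers $\mathbf x\mapsto\sigma(\mathbf W\mathbf x+\mathbf b)$ with diagonal $\mathbf W$. For $d=1$ we simply say *invariant*.

**Definition 2.2 (Clipped Möbius Map).** A *Möbius map* is a non-constant quotient of two real affine functions. A *clipped Möbius map* is a function $M\circ\operatorname{clip}_I$. Here $\operatorname{clip}_I$ is the nearest-point projection onto a non-empty closed interval $I$, possibly unbounded or a point, and $M$ is a Möbius map without a pole in $I$. It is *clipped affine* if $M$ can be taken affine.

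Affine maps, ReLU, ReLU6 and hard tanh are clipped affine. The function $\varrho/(1+\varrho)$ is clipped Möbius but not clipped affine. Leaky ReLU, $|x|$, tanh and the softsign $x/(1+|x|)$ are not clipped Möbius.

A point is *active* for a function if the derivative there exists and is non-zero. It is a *Möbius point* if the function agrees with a Möbius map near it. We will often use that a locally Lipschitz function maps null sets, and also its set of non-active points, to null sets.

### 2.2 The Main Result

**Theorem 2.3.** *Let $\sigma$ be locally Lipschitz, $d\ge1$, and let $p\colon\Omega\to\mathcal D(\mathbb R^d)$ be regular and diagonally invariant. Then one of the following restrictions holds.*

**R1. Restricted Activation:** *$\sigma$ is a clipped Möbius map.*

**R2. Restricted Support:** *every $p(\theta)$ has finite support.*

A family invariant under all layers is diagonally invariant, so this covers the activations left open in [13]. The reverse result shows that neither the list of exceptions nor the hypothesis on $\sigma$ can be dropped.

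**Theorem 2.4.**

1. *If $\sigma$ is clipped Möbius, then every compactly supported $\mu\in\mathcal D(\mathbb R^d)$ lies in a regular, diagonally invariant family with $5d$ parameters.*
2. *Let $d=1$ and let $\sigma$ be non-constant. The least number of parameters of a regular invariant family containing the uniform distribution on $[0,1]$ is*
$$\begin{cases}2&\text{if }\sigma\text{ is affine},\\ 4&\text{if }\sigma\text{ is clipped affine but not affine},\\ 5&\text{if }\sigma\text{ is any other clipped Möbius map},\\ \infty&\text{otherwise.}\end{cases}$$
3. *There is a continuous non-decreasing $\sigma$, not clipped Möbius, with the following property. For every $d$, some regular family on $\mathbb R^d$ is invariant under all layers, with arbitrary $\mathbf W$, and has a member of infinite support.*

For the usual smooth activations, R2 can be made quantitative.

**Corollary 2.5.** *Suppose the active points of $\sigma$ that are not Möbius points have positive measure, as for tanh, the logistic function, softplus, ELU and GELU. Then each member of a regular invariant $n$-parameter family on $\mathbb R$ has at most $n$ support points. This bound is attained.*

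### 2.3 High-Level Proof Strategy

Given $\mu$ with infinite support, we produce push-forwards of $\mu$ with arbitrarily many independent degrees of freedom.

If $\sigma$ is not monotone, we alternately fold and clip the measure. Each round creates an atom with a freely adjustable position. Overlapping mass cannot cancel an atom, which is what separates our situation from Letac's. Clipping is available because every non-affine $\sigma$ can imitate the ReLU in width one.

If $\sigma$ is monotone, the push-forward determines the images of all support points. Either these can be moved independently, or a functional equation forces $\sigma$ to be Möbius near almost every active point. In the second case we move them using the end of a Möbius piece. This fails only if $\sigma$ is constant beyond both ends.

## 3 Proof of the Main Result (Theorem 2.3)

**Definition 3.1 (Networks).** A *network* is a finite composition of affine maps $\mathbb R\to\mathbb R$ and copies of $\sigma$. A function on an interval is *attainable* if, on every compact subinterval, it is a uniform limit of networks.

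Compositions and locally uniform limits of attainable functions are attainable. Composing $\sigma$ on either side with affine bijections does not change the set of networks.

**Definition 3.2 (Cubes).** Let $Q$ be a product of $N$ non-degenerate compact intervals. An *$N$-cube* is a collection
$$f_\theta=A_{L,\theta}\circ\tau_L\circ\dots\circ A_{1,\theta}\circ\tau_1\circ A_{0,\theta},\qquad\theta\in Q,$$
where the $\tau_l$ are fixed attainable functions on $\mathbb R$ and the affine maps $A_{l,\theta}$ depend continuously on $\theta$. If all $\tau_l=\sigma$, it is a *cube of networks*. It is *essential* for $\mu$ if no connected subset of a fibre of $\theta\mapsto(f_\theta)_*\mu$ meets two opposite faces of $Q$.

The theorem rests on four lemmas.

**Lemma 3.3 (Dimension).** *Let $\sigma$ be non-constant. If $\mu$ lies in a regular invariant $n$-parameter family on $\mathbb R$ and some $N$-cube is essential for $\mu$, then $N\le n$.*

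**Lemma 3.4 (Imitating the ReLU).** *If $\sigma$ is not affine, then $\varrho$ is attainable on $\mathbb R$.*

**Lemma 3.5 (Non-Monotone Activations).** *If $\sigma$ is not monotone and $\mu\in\mathcal D(\mathbb R)$ has infinite support, then there are essential $N$-cubes for $\mu$ with $N$ arbitrarily large.*

**Lemma 3.6 (Monotone Activations).** *The same holds if $\sigma$ is monotone and not clipped Möbius.*

*Proof of Theorem 2.3.* Suppose R1 and R2 both fail. Some member of the family has infinite support, hence so does one of its coordinate marginals. Taking this marginal is $1$-Lipschitz for $d_P$, so it turns $p$ into a regular invariant $n$-parameter family on $\mathbb R$. Lemma 3.5 or Lemma 3.6 gives an essential $N$-cube with $N>n$, contradicting Lemma 3.3. ∎

We record two tools for constructing essential cubes.

**Lemma 3.7.** *Let $x_1,\dots,x_N\in\operatorname{supp}\mu$ and let $(f_\theta)$ be an $N$-cube. Suppose that, for each $i$, the function $\theta\mapsto f_\theta(x_i)$ takes disjoint sets of values on the $i$-th pair of opposite faces. Then the cube is essential in each of the following cases:*

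*(a) every $f_\theta(x_i)$ is an atom of $(f_\theta)_*\mu$;*

*(b) all $f_\theta$ are monotone in the same direction.*

*Proof.* It suffices to show that $f_\theta(x_i)$ is constant on each connected subset of a fibre. In case (a) it is continuous and takes countably many values there.

In case (b) let $f,g$ be continuous and non-decreasing, with $f(x)<t<g(x)$ for some $x\in\operatorname{supp}\mu$. For a small neighbourhood $U$ of $x$ we have $\mu(f\le t)\ge\mu(g\le t)+\mu(U)$. So $f_*\mu=g_*\mu$ forces $f=g$ on $\operatorname{supp}\mu$. The non-increasing case is symmetric. ∎

Suppose a cube has $0$ as an interior parameter and $\theta\mapsto(f_\theta(x_i))_{i\le N}$ is differentiable at $0$. We call the rank of this derivative the *rank* of the cube at $(x_i)$. If the rank is $N$, a linear substitution of the parameters makes the derivative the $N\times N$ identity. The condition on the faces in Lemma 3.7 then holds on a small $N$-cube around $0$.

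**Lemma 3.8.** *Let $S\subseteq\mathbb R$ be infinite, $N\in\mathbb N$ and $D>1$. After an affine change of coordinates, $S$ contains points $0<x_1<\dots<x_N$ with $x_{i+1}\ge Dx_i$.*

*Proof.* After a translation and possibly a reflection, $S\cap(0,\infty)$ accumulates at $0$ or is unbounded. ∎

A cube may start with any affine map, so this change of coordinates is harmless.

## 4 Proof of Lemma 3.4: Imitating the ReLU

Throughout this section we assume that $\varrho$ is **not** attainable on $\mathbb R$. We will deduce that $\sigma$ is affine.

### 4.1 Sweeping and Flows

**Lemma 4.1.** *There is $\delta\in(0,\frac14]$ such that no attainable $1$-Lipschitz function $g=\mathrm{id}+e$ on $[0,1]$ satisfies*
$$e\ge0,\qquad 0<e(0)\le\delta,\qquad e(\delta)\le\delta\,e(0).$$

*Proof.* Suppose such a $g$ exists for every $\delta$. Put $h=e(0)/2$. The function $e$ is non-increasing, and $g(x)\ge\max\{x,2h-x\}\ge h$. For $x_0\in[0,\frac12]$ define
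$$x_{i+1}=ih+g(x_i-ih),\qquad 0\le i<m=\lfloor 1/(4h)\rfloor .$$
If $x_i-ih<\delta$, then $x_{i+1}\le ih+2\delta$. Otherwise $x_{i+1}\le x_i+2\delta h$. By induction,
$$\max\{x_0,ih\}\le x_i\le\max\{x_0,ih+2\delta\}+2\delta ih\le1 .$$
So the recursion is well defined, and the attainable map $x_0\mapsto x_m$ is within $3\delta$ of $\max\{x_0,\frac14\}$. Letting $\delta\to0$ and rescaling shows that $\varrho$ is attainable, a contradiction. ∎

A continuous function $v$ on an open interval $J$ is a *velocity* if, for each compact interval $K\subset J$, there are $t_k\to0^+$ and attainable $g_k$ on $K$ with $(g_k-\mathrm{id})/t_k\to v$ uniformly on $K$.

**Lemma 4.2.**

1. *The velocities form a convex cone that contains the affine functions and is closed under locally uniform limits. If $v$ is a velocity, so are $v(ax+b)/a$ for $a\ne0$ and all mollifications of $v$.*
2. *The forward flow of a smooth velocity is attainable on each interval on which it is defined.*
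3. *Let $g_k=\mathrm{id}-t_ke_k$ be attainable on intervals exhausting $\mathbb R$, where $t_k\to0^+$ and the $e_k$ are non-decreasing and converge pointwise to a real function $e$. Then $-\int_0^ae(x+s)\,ds$ is a velocity on $\mathbb R$ for each $a>0$.*

*Proof.* (1) For small $t$ and large $k$, iterating $g_k$ exactly $\lfloor t/t_k\rfloor$ times gives $\mathrm{id}+tv+o(t)$ on a slightly smaller interval. Composing two such maps shows that sums of velocities are velocities. Conjugating $g_k$ by $ax+b$ gives $v(ax+b)/a$. Positive multiples, affine functions and limits are immediate. A mollification is a limit of convex combinations of translates.

(2) The iterates of $g_k$ form an Euler scheme with step $t_k$ and local error $o(t_k)$. By Gronwall's inequality they converge to the flow, uniformly on compact sets.

(3) Put $h=a/m$ and compose the $m$ maps $x\mapsto g_k(x+ih)-ih$, $0\le i<m$. On a compact set and for large $k$, the result is
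$$x-t_k\sum_ie_k(x+ih+\xi_i),\qquad|\xi_i|<h.$$
By monotonicity, $h$ times this sum differs from $\int_0^ae_k(x+s)\,ds$ by $O(h)$, uniformly in $k$ and $x$. Take $t_k/h$ as the time step, and let $k\to\infty$ and then $m\to\infty$. ∎

**Lemma 4.3.**

1. *If some velocity is not affine, then every Möbius map is attainable on each interval that misses its pole.*
2. *A velocity on $\mathbb R$ that is non-increasing, or is $o(x^2)$ as $|x|\to\infty$, is affine.*

*Proof.* By mollification we may assume that the velocity $v$ is smooth.

(1) Let $v''(x_0)\ne0$. Subtracting the tangent at $x_0$ and zooming in shows that $v''(x_0)x^2$ is a velocity on $\mathbb R$. The choice $a=-1$ in Lemma 4.2(1) changes its sign, so all quadratic polynomials are velocities. The time-one flow of $x^2$ is $x/(1-x)$ on $(-\infty,1)$. Hence $1/x$ is attainable on $(0,\infty)$, and composing with affine maps gives the claim.

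(2) Suppose $v$ is not affine, so that (1) applies. Assume $v'''(x_0)<0$ for some $x_0$. Subtracting the quadratic Taylor polynomial and zooming in shows that $-x^3$ is a velocity. Its flow is $x/\sqrt{1+2tx^2}$. Conjugating by $1/x$ shows that $g(x)=\sqrt{x^2+\eta^2}$ is attainable on $(0,\infty)$ for every $\eta>0$. It is attainable on $[0,1]$ as a limit of translates. For $\eta=\delta^2$ this contradicts Lemma 4.1, because $g(\delta)-\delta\le\eta^2/(2\delta)\le\delta\eta$.

Hence $v'$ is convex on $\mathbb R$. A non-constant convex function tends to $+\infty$ at least linearly in one direction. This is incompatible with either hypothesis. ∎

### 4.2 Functions of Nearly Maximal Slope

For a compact interval $I$, let $RI$ be its concentric dilate by the factor $R$. For two such intervals let $H$ be the convex hull of $I\cup J$, and put
$$\Delta(I,J)=\frac{|H|}{\sqrt{|I||J|}}\ge1 .$$
We use two properties of $\Delta$.

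- $\Delta(I,K)\le\Delta(I,J)\Delta(J,K)$. Indeed, if the hulls of $I\cup J$ and $J\cup K$ have lengths $a$ and $b$, then the hull of $I\cup K$ has length at most $a+b-|J|\le ab/|J|$.
- For $1\le R\le\Delta(I,J)$ there is $K$ with $\Delta(I,K)=R$ and $\Delta(K,J)=\Delta(I,J)/R$. To find it, enlarge $I$ continuously to $H$ and then shrink $H$ to $J$.

**Lemma 4.4.** *Let $g\colon\mathbb R\to\mathbb R$ be $1$-Lipschitz, and for $I=[a,b]$ put*
$$s(I)=1-\frac{g(b)-g(a)}{b-a}\in[0,2].$$
*Suppose that $\inf_Is(I)=0$. Suppose also that, for each $R$, the function $g$ is attainable on $RI$ whenever $s(I)$ is small enough. Then $g$ is affine.*

*Proof.* Assume that $g$ is not affine. The function $e=\mathrm{id}-g$ is non-decreasing, and its increment over $I$ is $\omega(I)=s(I)|I|$.

*Step 1: Doubling.* Let $g$ be attainable on $I=[a,b]$ with $0<s(I)\le\delta$. Apply Lemma 4.1 to $x\mapsto x+(e(b)-e(a+|I|x))/|I|$, and to the analogous function for $-g(-x)$. It shows that deleting a piece of length $\delta|I|$ from either end of $I$ leaves an increment larger than $\delta\,\omega(I)$.

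Now let $s(I)<\delta^2$, let $g$ be attainable on $3I$, and prolong $I$ at one end to an interval $I'$ of length $|I|/(1-\delta)$. We claim that $\omega(I')\le\omega(I)/\delta$. If not, continuity gives $I\subseteq I''\subseteq I'$ with
$$\omega(I)/\delta<\omega(I'')\le\delta|I|.$$
Deleting a piece of length $\delta|I''|$ from the prolonged end leaves a subset of $I$. Hence $\omega(I)>\delta\,\omega(I'')>\omega(I)$, which is absurd.

By iteration, for each $R$ there is $C_R$ such that $\omega(RI)\le C_R\,\omega(I)$ whenever $s(I)$ is small enough. In particular $s(I)>0$ for all $I$, since $e$ is not constant.

*Step 2: Slow variation.* Let $J_k=[a_k,a_k+h_k]$ satisfy $s(J_k)\to0$, and write
$$\frac{g(a_k+h_kx)-g(a_k)}{h_k}=x-s(J_k)\,e_k(x).$$
The $e_k$ are non-decreasing with $e_k(0)=0$ and $e_k(1)=1$. By Step 1 they are locally uniformly bounded, so Helly's theorem gives a pointwise convergent subsequence. By Lemmas 4.2(3) and 4.3(2), all moving averages of its limit are affine. The limit is therefore the identity. As the $e_k$ are monotone, the convergence is locally uniform.

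This applies to every such sequence $(J_k)$. Hence there is $\varepsilon_0>0$ such that
$$s(J)\le\varepsilon_0\ \text{ and }\ \Delta(I,J)\le4\quad\Longrightarrow\quad s(I)\le2s(J).\tag{1}$$

*Step 3: Choosing a scale.* We use the familiar device of rescaling at a weighted maximum. Fix $J_k$ with $s(J_k)\to0$, and let $I_k$ maximise
$$I\mapsto\frac{|s(I)-s(J_k)|}{\Delta(I,J_k)}.$$
The maximum exists because the numerator is bounded and continuous and $\Delta(\cdot,J_k)$ has compact sublevel sets. It is positive because $g$ is not affine. Put $t_k=|s(I_k)-s(J_k)|\in(0,2]$. The two properties of $\Delta$ give
$$|s(I)-s(J_k)|\le t_k\,\Delta(I,I_k)\quad\text{for all }I,\tag{2}$$
and, for each $R\ge1$, an interval $K$ with
$$\Delta(I_k,K)\le R,\qquad|s(K)-s(J_k)|\le t_k/R.\tag{3}$$
If $\Delta(I_k,J_k)\le R$, we take $K=J_k$ in (3).

Fix $m$ with $3\cdot2^{-m}\le\varepsilon_0$ and take $R=4^m$. For large $k$, (3) gives $s(K)\le3\cdot4^{-m}$. We pass from $K$ to $I_k$ in $m$ steps with $\Delta\le4$, and (1) yields $s(I_k)\le3\cdot2^{-m}$. As $m$ is arbitrary, $s(I_k)\to0$, and so $t_k\to0$.

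Write $I_k=[b_k,b_k+l_k]$ and
$$\frac{g(b_k+l_kx)-g(b_k)}{l_k}=(1-s(J_k))\,x+t_kv_k(x).$$
These functions are attainable on intervals exhausting $\mathbb R$. We have $v_k(0)=0$, and (2) gives
$$|v_k(x)-v_k(y)|\le|x-y|^{1/2}(1+|x|+|y|).$$
So a subsequence converges locally uniformly to some $v=O(|x|^{3/2})$. Dividing by $1-s(J_k)$ shows that $v$ is a velocity, so $v$ is affine by Lemma 4.3(2).

However, $v$ has slope $\pm1$ on $[0,1]$. By (3) with $R=2$, its slope has modulus at most $\frac12$ on some interval $K$ with $\Delta([0,1],K)\le2$. This is a contradiction. ∎

### 4.3 Removing the Global Lipschitz Condition

*Proof of Lemma 3.4.* Suppose $\sigma$ is not affine.

*Step 1: Every attainable, globally Lipschitz function on $\mathbb R$ is affine.* If it is non-constant, divide it by plus or minus its Lipschitz constant and apply Lemma 4.4.

*Step 2: Möbius maps are attainable.* After a change of sign, $\sigma$ lies strictly below one of its chords at some point. Choose a non-zero $m'$ close to the slope of this chord, and then a small $c>0$. On the interval of the chord, $\sigma(x)-m'x-cx^2$ has an interior minimum. After translations we therefore have $m\neq0$ and $a>0$ with
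$$e(x):=\sigma(x)-mx\ge cx^2\ \text{ on }[-a,a],\qquad e(0)=0 .$$

Let $L$ be a Lipschitz constant of $e$ on $[-a,a]$. For small $r>0$, let $x_r<y_r$ maximise
$$\frac{|e(x)-e(y)|}{|x-y|^{1/2}\,(r+|x|+|y|)^2}$$
over $[-a,a]^2$. This quotient is at least $c/(4\sqrt r)$ at $(0,r)$, and it is always at most $L(r+|x|+|y|)^{-3/2}$. So $x_r,y_r\to0$ as $r\to0$. Put
$$h=y_r-x_r,\qquad w=r+|x_r|+|y_r|\ge h,\qquad t=\frac{|e(y_r)-e(x_r)|}{h}\in(0,L],$$
and $v_r(z)=(e(x_r+hz)-e(x_r))/(th)$. Then $v_r(0)=0$ and $|v_r(1)|=1$. By maximality, on intervals exhausting $\mathbb R$,
$$|v_r(z)-v_r(z')|\le|z-z'|^{1/2}\Big(2+\frac hw(|z|+|z'|)\Big)^2 .$$

Pass to a subsequence along which $v_r\to v$, $t\to t_*$ and $h/w\to\lambda$. If $\lambda=0$, then $v=O(|z|^{1/2})$. If $\lambda>0$, the minimisers $-x_r/h$ of $v_r$ stay bounded, so $v$ is bounded below. In both cases the non-constant function $v$ is not affine.

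The functions $mz+tv_r(z)=(\sigma(x_r+hz)-\sigma(x_r))/h$ are networks, and they are uniformly Lipschitz on these intervals. So $t_*>0$ would contradict Step 1. Hence $t_*=0$, and $v/m$ is a non-affine velocity. Lemma 4.3(1) applies.

*Step 3: A strict maximum of the slope.* Let $\ell(x)$ be the infimum of the Lipschitz constants of $\sigma$ on neighbourhoods of $x$. By Step 1, $\ell$ is unbounded. So $u=\ell^{-1/2}$ is lower semicontinuous, takes values in $(0,\infty]$, and has infimum $0$.

After a reflection there are $x_1<x_2$ with $u(x_2)<u(x_1)<\infty$. Take a decreasing affine function $A$ with $A(x_1)<u(x_1)$ and $A(x_2)>u(x_2)$, and a point $x_3>x_2$ with $A(x_3)<0$. For small $c>0$, the function $u-A-cx^2$ attains its minimum over $[x_1,x_3]$ at an interior point $x_0$. Thus, near $x_0$,
$$u(x)\ge A_0(x)+c(x-x_0)^2,$$
where $A_0$ is affine and $A_0(x_0)=u(x_0)\in(0,\infty)$.

A primitive $M$ of $A_0^{-2}$ is a Möbius map. By Step 2, $g=\sigma\circ M^{-1}$ is attainable on a compact interval around $y_0=M(x_0)$. Its local Lipschitz constant at $M(x)$ is $(A_0(x)/u(x))^2$. This equals $1$ at $y_0$, and it stays below a constant smaller than $1$ outside each neighbourhood of $y_0$.

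Extend $g$ to $\mathbb R$ by constants, and choose its sign so that $\inf s=0$. Intervals with $s(I)\to0$ shrink to $y_0$, so Lemma 4.4 applies and $g$ is affine. But $g$ is bounded and non-constant. This contradiction proves the lemma. ∎

## 5 Proof of Lemma 3.5: Non-Monotone Activations

Since $\sigma$ is not monotone, a whole interval of values is taken at least twice. Almost every value has only active preimages. Hence $\sigma$ takes the same value at two active points. An affine normalisation of $\sigma$ gives a network $g$ with
$$g(0)=g(1)=0,\qquad g'(0)=1,\qquad g'(1)\ne0 .$$
Choose $\tau\in(0,1)$ such that $\frac12\le g(x)/x\le2$ on $(0,2\tau]$ and $g([\frac12,2])\supseteq[0,\tau]$.

### 5.1 Folding

Let $\tau\ge z_1>\dots>z_N>0$ with $z_{i+1}\le z_i/D$. Choose an active point $\lambda\in[\frac12,2]$ of $g$ with $z_1/16\le g(\lambda)\le z_1/8$, and put $h(x)=g(\lambda x)/g(\lambda)$. Then
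$$h(1)=1,\qquad h'(1)\ne0,\qquad 2\,\frac{z_i}{z_1}\le h(z_i)\le64\,\frac{z_i}{z_1}.$$
So $h(z_1)\ge2$. The remaining images are positive and at most $64/D$, and consecutive ones differ by a factor of at least $D/32$.

Take $D=64\cdot32^N/\tau$, and use Lemma 3.8 to choose the $z_i$ in $\operatorname{supp}\mu$. We can then repeat the step $N$ times, each time on the remaining points. This gives networks $h_1,\dots,h_N$ with $h_j(1)=1$ and $h_j'(1)\ne0$, such that $H_j=h_j\circ\dots\circ h_1$ satisfies
$$H_j(z_j)\ge2,\qquad H_j(z_i)<1\quad\text{for }i>j.\tag{4}$$

### 5.2 Clipping

Write $m_c(x)=\min\{x,c\}=c-\varrho(c-x)$. By Lemma 3.4,
$$f_\theta=m_{\theta_N}\circ h_N\circ\dots\circ m_{\theta_1}\circ h_1,\qquad\theta\in C_1\times\dots\times C_N,$$
is an $N$-cube for any compact intervals $C_j\subset(1,2)$.

Put $T_j=h_N\circ\dots\circ h_{j+1}$, with $T_N=\mathrm{id}$. We choose $C_N,C_{N-1},\dots,C_1$ in this order, subject to two conditions:

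- $h_l\circ\dots\circ h_{j+1}<\min C_l$ on $C_j$ for all $l>j$;
- $T_j$ takes different values at the two endpoints of $C_j$.

The first holds once $C_j$ is close to the common fixed point $1$. The second can then be arranged because $T_j'(1)\ne0$.

Now follow a point close to $z_j$. By (4), the first $j-1$ clips leave it alone, and the $j$-th sends it to $\theta_j$. By the first condition, the later clips leave it alone. So $f_\theta$ equals $T_j(\theta_j)$ on a neighbourhood of $z_j$, and this value is an atom of $(f_\theta)_*\mu$. By the second condition and Lemma 3.7(a), the cube is essential. ∎

## 6 Proof of Lemma 3.6: Monotone Activations

### 6.1 Rigidity

The first lemma does not require monotonicity.

**Lemma 6.1.** *Let $x_1,\dots,x_N$ be distinct. Suppose that no cube of networks with pairwise distinct values $f_0(x_i)$ has rank $N$ at $(x_i)$. Then almost every active point of $\sigma$ is a Möbius point.*

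*Proof.* Among the cubes with distinct values $y_i=f_0(x_i)$, choose one of maximal rank $r<N$. Let $V\subset\mathbb R^N$ be the image of its derivative, and let $c\ne0$ be orthogonal to $V$. Fix $j$ with $c_j\ne0$.

Let $g$ be a network that is differentiable at the $y_i$ and takes distinct values there. Put $G=\operatorname{diag}(g'(y_i))$. The derivative of the cube $(1+s)\,g\circ f_\theta+t$, with parameters $(\theta,s,t)$, has image
$$GV+\operatorname{span}\{\mathbf 1,(g(y_i))_i\}.$$
This space has dimension at most $r$, which has two consequences.

First, if $G$ is invertible, then $\mathbf 1$ and $(g(y_i))_i$ lie in $GV$. Hence
$$\sum_i\frac{c_i}{g'(y_i)}=0,\qquad\sum_i\frac{c_i\,g(y_i)}{g'(y_i)}=0.\tag{5}$$
The choice $g=\mathrm{id}$ gives $\sum_ic_i=0$.

Second, $g'(y_j)$ cannot be the only vanishing entry of $G$. In that case $G$ would be injective on $V$, because $c_j\ne0$ means that $V$ does not contain the $j$-th unit vector. Also $\mathbf 1\notin GV$, so the dimension would exceed $r$.

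Let $\xi$ be an active point at which $\sigma'$ is approximately continuous; almost every active point is of this kind. Put $\varepsilon=|c_j|/(2\sum_i|c_i|)$. The set $E$ of active points $x$ with $|\sigma'(\xi)/\sigma'(x)-1|<\varepsilon$ has density one at $\xi$.

Let $\eta$ be small and $x\in J=(\xi-\eta,\xi+\eta)$. The set of $a\in[\eta,2\eta]$ for which $x+a(y_i-y_j)\notin E$ for some $i\ne j$ has measure $o(\eta)$, uniformly in $x$. So we can choose an $a$ outside this set. Since $\sigma'(\xi)\ne0$, the function $\sigma$ takes distinct values at the $N$ points $x+a(y_i-y_j)$.

If $\sigma$ is differentiable at $x$, we apply both consequences to $g(y)=\sigma(x+a(y-y_j))$. The second gives $\sigma'(x)\ne0$. Then (5) and $\sum_i c_i=0$ give
$$\Big|\frac{\sigma'(\xi)}{\sigma'(x)}-1\Big|\le\frac12 .$$
Thus $\sigma$ is bi-Lipschitz on $J$.

Now let $g$ be any network that is bi-Lipschitz on $J$, and let $\varphi$ be one of the bounded functions $1/g'$ and $g/g'$. Applying (5) to $g(a\,\cdot+b)$ gives
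$$\sum_ic_i\,\varphi(ay_i+b)=0$$
for every $a>0$ and almost every $b$ with all $ay_i+b\in J$.

By the Vandermonde determinant, there is a least $k<N$ with $\sum_ic_iy_i^k\ne0$. Mollifying in $b$ and expanding at $a=0$ shows that the $k$-th derivative of every mollification of $\varphi$ vanishes. So $1/g'$ and $g/g'$ agree almost everywhere on $J$ with polynomials of degree less than $N$. Their quotient $g$ is therefore a rational function of degree less than $N$ on $J$.

In particular, $\sigma$ is rational on $J$, of some degree $q\ge1$. Choose an affine bijection $A$ with $A(\sigma(J))\subseteq J$. The $L$-th iterate of $A\circ\sigma$ is bi-Lipschitz on $J$ and has degree $q^L$ there. Hence $q^L<N$ for all $L$, so $q=1$. ∎

*Proof of Corollary 2.5.* The activation is not clipped Möbius, so all supports are finite by Theorem 2.3. If a member has $N$ support points, Lemma 6.1 gives a cube of rank $N$ at these points. Lemmas 3.7(a) and 3.3 then give $N\le n$. The family $\theta\mapsto\frac1n\sum_{i=1}^n\delta_{\theta_i}$ attains the bound. ∎

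### 6.2 Moving One Point at a Time

**Lemma 6.2.** *Let $x_1,\dots,x_N\in\operatorname{supp}\mu$, and apply non-decreasing networks $h_1,\dots,h_N$ to these points in some order. Suppose that, for each $j$:*

1. *$h_j$ is differentiable at the current positions of all the points;*
2. *$h_j$ is the identity near the current positions of $x_1,\dots,x_{j-1}$;*
3. *$h_j$ does not fix the current position $y$ of $x_j$;*
4. *every network applied after $h_j$ has non-zero derivative at the position that $x_j$ then occupies.*

*Then there is an essential $N$-cube for $\mu$.*

*Proof.* Replace $h_j$ by $B^{-1}\circ h_j\circ B$, where $B(x)=y+e^{\theta_j}(x-y)$. By (1), the final positions are differentiable at $\theta=0$. By (2), their derivative with respect to $\theta_j$ vanishes for the points $x_i$ with $i<j$. For $x_j$ it equals $y-h_j(y)$ times the later derivatives, which is non-zero by (3) and (4). The Jacobian is triangular and invertible, so Lemma 3.7(b) applies. ∎

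### 6.3 The End of a Möbius Piece

*Proof of Lemma 3.6.* We may assume that $\sigma$ is non-decreasing. Then all networks are monotone.

Suppose first that the hypothesis of Lemma 6.1 fails for every tuple of distinct support points. For $N\ge2$ we obtain a cube of rank $N$ with distinct values $f_0(x_i)$. Near $\theta=0$ its members are monotone in the same direction, and Lemma 3.7(b) finishes the proof. We may therefore assume that almost every active point of $\sigma$ is a Möbius point.

Since $\sigma$ is not constant, it agrees with a Möbius map $M$ on some maximal non-degenerate interval $I$. This interval is closed and contains no pole. Since $\sigma\ne M\circ\operatorname{clip}_I$, we may assume that $b=\max I$ is finite and that $\sigma$ is not constant on $[b,\infty)$. If necessary we pass to $-\sigma(-x)$.

Near $\sigma(b)$, the map $M^{-1}$ agrees with a non-decreasing network $P$. This is clear if $M$ is affine. Otherwise, note that near any point other than its pole, a non-affine Möbius map is $1/x$ near $1$, up to affine maps on both sides. So we can take $P=A\circ\sigma\circ B$ with affine $A,B$, where $B(\sigma(b))$ is an interior point of $I$.

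Put $g(x)=P(\sigma(b+x))-b$. Choose $R>0$ such that $\sigma(b+R)$ is only slightly larger than $\sigma(b)$, and let $\beta>0$ be small. The non-decreasing network $g$ has these properties:

- $g=\mathrm{id}$ on $[-\beta,0]$;
- $g$ is not the identity on $[0,t]$ for any $t>0$, by maximality of $I$;
- $g(R)>0$, and almost every value in $(0,g(R))$ is taken only at Möbius points of $g$.

Fix $N$. By Lemma 3.8 we take support points $0<x_1<\dots<x_N$ with $x_{i+1}\ge Dx_i$, where $D$ is specified below. We verify the hypotheses of Lemma 6.2 in two cases.

*Case 1: $\liminf_{t\downarrow0}g(t)/t>0$.* Shrinking $\beta$, we have $ct\le g(t)\le Lt$ on $[0,\beta]$, with $0<c\le1\le L$. Take $D>(L/c)^N$. We construct and apply $h_1,\dots,h_N$ in this order.

Let $0=y_0<y_1<\dots<y_N$, where $y_i$ is the position of $x_i$ before step $j$. Choose $m\in(y_{j-1},y_j)$ and put
$$h_j(y)=m+\frac{g(\lambda(y-m))}{\lambda}.$$
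We choose $\lambda>0$ so that all $\lambda(y_i-m)$ lie in $(-\beta,\beta)$ and $g$ does not fix $\lambda(y_j-m)$. These conditions define a non-empty open set of $\lambda$. So we can also require that $g$ is differentiable at all $\lambda(y_i-m)$.

Each position is multiplied by a factor in $[c,L]$, so by the choice of $D$ the points remain strictly ordered. Conditions (1)–(3) of Lemma 6.2 hold by construction. Condition (4) holds because later maps are the identity near the position of $x_j$.

*Case 2: $\liminf_{t\downarrow0}g(t)/t=0$.* Take $t_k\downarrow0$ with $g(t_k)/t_k\to0$. For large $k$ there is a Möbius point $q_k\in(t_k,R)$ of $g$ with $g(t_k)<g(q_k)<g(t_k)+t_k/k$. The networks $G_k(x)=g(q_kx)/q_k$ are the identity on $[-\beta/R,0]$. They are smooth with non-zero derivative near $1$, and $G_k(1)\to0$.

Take $D>1+R/\beta$, and put $x_0=0$ and $W_0=\mathbb R$. For $j=1,\dots,N$ we construct $h_j$ and an open interval $W_j\ni x_j$.

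Choose a small $\eta>0$ with $x_{j-1}+\eta\in W_{j-1}$. Let $A$ be the affine map with $A(x_{j-1}+\eta)=0$ and $A(x_j)=1$. By the choice of $D$, it sends $x_1,\dots,x_{j-1}$ into $(-\beta/R,0)$. For large $k$, the network $h_j=A^{-1}\circ G_k\circ A$ is the identity near these points, and it moves $x_j$ to a different point lying in $W_{j-1}$. Choose $W_j$ so small that $h_j$ is smooth with non-zero derivative on $W_j$ and $h_j(W_j)\subseteq W_{j-1}$.

Now apply the maps in the order $h_N,\dots,h_1$. When $h_j$ is applied, the points $x_1,\dots,x_j$ have not moved yet, and the others lie in $W_j$. So conditions (1)–(4) hold. ∎

## 7 Proof of the Reverse Result (Theorem 2.4)

### 7.1 Families for Clipped Möbius Maps

We follow the scheme of [13, Section 6.1] and push a fixed measure forward under a finite-dimensional semigroup.

Consider a composition $M_2\circ\operatorname{clip}_{I_2}\circ M_1\circ\operatorname{clip}_{I_1}$. Since $M_1$ is continuous and strictly monotone on $I_1$, the set $I=\{x\in I_1:M_1(x)\in I_2\}$ is a closed interval. If it is empty, the composition is constant. Otherwise it equals $M_2\circ M_1\circ\operatorname{clip}_I$. So clipped Möbius maps form a semigroup, and so do clipped affine maps.

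The restrictions of clipped Möbius maps to $[0,1]$ are exactly the functions
$$f_\theta(x)=u+(v-u)\frac{\kappa s}{1+(\kappa-1)s},\qquad s=\frac{\operatorname{clip}_{[\alpha,\beta]}(x)-\alpha}{\beta-\alpha},\tag{6}$$
with $\theta=(u,v,\alpha,\beta,\kappa)$, $0\le\alpha<\beta\le1$ and $\kappa>0$. The map $\theta\mapsto f_\theta$ is locally Lipschitz into $C[0,1]$. Moreover, $d_P(f_*\nu,g_*\nu)\le\|f-g\|_\infty$.

Write $\mu$ as the image of a measure $\nu$ on $[0,1]^d$ under a coordinatewise affine map. Apply one function (6) to each coordinate of $\nu$. The resulting $5d$-parameter family is regular and diagonally invariant, and it contains $\mu$. This proves part (1).

### 7.2 The Optimal Number of Parameters

For clipped affine $\sigma$ we may fix $\kappa=1$ in (6). For affine $\sigma$ we may also fix $\alpha=0$ and $\beta=1$. This gives the upper bounds in part (2). The value $\infty$ is Theorem 2.3.

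For the lower bounds, let $\mu$ be uniform on $[0,1]$, and restrict $\theta$ to a small box on which $u<v$. The measure $(f_\theta)_*\mu$ has quantile function $f_\theta$, which determines $\theta$. So all fibres are points. By Lemma 3.3, it remains to realise (6) as a cube.

The parameters $u,v$ need only affine maps. If $\sigma$ is not affine, $\alpha$ and $\beta$ are available by Lemma 3.4. Finally, let $\sigma=M\circ\operatorname{clip}_I$, where $M$ has a finite pole $\gamma$ and $I$ has an interior point $x_0$. Put $B_\kappa(s)=x_0+(x_0-\gamma)(\kappa-1)s$. For $\kappa>1$ close to $1$, it maps $[0,1]$ into $I$. The map $M\circ B_\kappa$ has the same pole as $\kappa s/(1+(\kappa-1)s)$. So the two differ by an affine map that depends continuously on $\kappa$. This proves part (2).

### 7.3 A Continuous Activation with an Invariant Family

Put $t_n=2^{-10^n}$ and
$$K=\Big\{\sum_{n\ge1}\varepsilon_nt_n:\varepsilon_n\in\{0,1\}\Big\},\qquad S=\{2^{10^i}:i\ge1\}.$$
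Let $\sigma$ be the distribution function of the coin-tossing measure on the Cantor set $K$. It is continuous, non-decreasing and constant on the gaps of $K$. It is non-constant with derivative zero almost everywhere, so it is not clipped Möbius.

**Lemma 7.1.** *For all $a,b\in\mathbb R$, the set $\sigma(aS+b)$ has at most eight elements.*

*Proof.* Suppose $s_1<\dots<s_9$ in $S$ give distinct values. For $j\le8$ there is then a point $k_j\in K$ between $as_j+b$ and $as_{j+1}+b$. For $j\ge3$,
$$|a|s_j/2\le|k_j-k_1|\le|a|s_{j+1}.$$
Put $x_j=\log_2s_j$ and $y_j=-\log_2|k_j-k_1|>0$. Since $x_{j+1}\ge10x_j\ge100$, we get
$$2<y_3-y_5\le x_6<x_8-x_6-1\le y_5-y_8<y_5 .$$

On the other hand, two distinct points of $K$ have distance in $[t_n/2,2t_n]$ for some $n$. So each $y_j$ is within $1$ of some $10^{n_j}$. From $y_3-y_5>2$ we obtain $n_3>n_5$. Hence $y_3-y_5\ge9\cdot10^{n_5}-2>y_5$, a contradiction. ∎

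Let $\mu$ be a probability measure with support $S\mathbf e_1\subset\mathbb R^d$. By Lemma 7.1, every layer maps $\mu$ to a measure with at most $8^d$ atoms. These measures form a regular family that is invariant under all maps [13, Section 6.2]. Adding $\mu$ at an isolated parameter value proves part (3). ∎

## 8 Discussion

The width-one exception of [13] belongs to a small, explicit class of activations, and five parameters always suffice for it. For every other locally Lipschitz activation, exact propagation with finitely many parameters is already impossible for one neuron, unless the distribution has finite support.

Regularity of the family enters only through a bound on the dimension of $p(\Omega)$. Theorem 2.3 therefore also holds for parametrisations that are locally Hölder with a fixed exponent.

We have not classified merely continuous activations. The example in Section 7.3 uses a very sparse support. We do not know whether a continuous activation that is not clipped Möbius can admit a regular invariant family containing a distribution with a density. Letac's examples show that this does happen once poles are allowed.

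## Appendix A: Essential Cubes and Dimension

We use four standard facts.

- A locally Lipschitz image of a subset of $\mathbb R^n$ has Hausdorff dimension at most $n$ [13, Appendix A].
- (Szpilrajn) The covering dimension of a separable metric space is at most its Hausdorff dimension [6, Chapter VII].
- (Lebesgue) If an $N$-dimensional box has a finite open cover in which no set meets two opposite faces, then some point lies in $N+1$ of the sets [6, Chapter IV].
- Every sequence of non-empty compact connected subsets of a compact metric space has a subsequence that converges in the Hausdorff metric to a compact connected set [9].

*Proof of Lemma 3.3.* Let $(f_\theta)_{\theta\in Q}$ be essential for $\mu$, and put $F(\theta)=(f_\theta)_*\mu$. Replace each $\tau_l$ by a sequence of networks converging to it locally uniformly. Then append the map
$$x\mapsto\frac{k\,(\sigma(\xi+x/k)-\sigma(\xi))}{\sigma'(\xi)},$$
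where $\xi$ is an active point of $\sigma$. This map converges to the identity as $k\to\infty$.

We obtain networks $f^k_\theta=B_k\circ g^k_\theta$. Here $g_\theta^k$ is a composition of layers $\sigma(wx+b)$, and $B_k$ is an affine bijection that does not depend on $\theta$. Moreover, $f^k_\theta(x)\to f_\theta(x)$ uniformly for $\theta\in Q$ and $x$ in compact sets. As $\mu$ is tight, the continuous maps $F_k(\theta)=(f^k_\theta)_*\mu$ converge uniformly to $F$.

By invariance, $(g_\theta^k)_*\mu\in p(\Omega)$. So the compact set $F_k(Q)$ is homeomorphic to a subset of $p(\Omega)$, and its covering dimension is at most $n$. It therefore has a finite open cover by sets of diameter less than $1/k$, with no point in more than $n+1$ of them. The connected components of their preimages form an open cover of $Q$ with the same bound on overlaps. We pass to a finite subcover.

If $N>n$, Lebesgue's theorem gives a component $C_k$ that meets two opposite faces, and $\operatorname{diam}F_k(C_k)<1/k$. A subsequence of the closures of the $C_k$ converges to a connected set that meets two opposite faces and on which $F$ is constant. This contradicts the assumption that the cube is essential. ∎
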